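\documentclass[reqno,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}{Observation}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\Ti}{T_{\infty}}
\newcommand{\head}[1]{\vspace{.05in}\noindent{\bf #1}}

\begin{document}

\title{\Large Work Stealing without Randomization:\\
Worst-Case Time $W/p+O(\Ti)$ on Synchronous Multicores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the scheduling on $p$ cores of a dynamically unfolding dag with
out-degree at most two, $W\ge p$ unit-time nodes, and critical path length
$\Ti$. The classical bounds for randomized work stealing are $W/p+O(\Ti)$ time
and $O(p\Ti)$ steals, in expectation. The deterministic schedulers known to us,
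including the Priority Work Stealing scheduler of Cole and Ramachandran, have
time bounds that lose a factor growing with $p$ once the cost of scheduling is
counted.

We present \emph{Expander Work Stealing (EWS)}, an explicit, deterministic,
distributed scheduler that attains both bounds in the worst case, with all
scheduling costs included. We assume that the cores share a clock and exchange
unit-time messages that interrupt their receivers; if the cores must poll, the
time is $O(W/p+\Ti)$. For race-free fork-join computations with a fixed memory
layout, EWS also matches the space and cache miss bounds of randomized work
stealing up to constant factors, with ideal caches and not counting false
sharing. Finally, we show that backtrack search of an $n$-node binary tree of
height $h$ can be done deterministically in optimal $O(n/p+h)$ time on a
bounded-degree network. The constants in our bounds are large.
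\end{abstract}

\section{Introduction}

We consider the problem of running a multithreaded computation on $p$ cores.
The computation is a dag of out-degree at most two, which is revealed only as
it is executed. If it has $W$ unit-time nodes and critical path length $\Ti$,
then every schedule takes time at least $\max\{W/p,\Ti\}$, and some schedule
takes time at most $W/p+\Ti$ \cite{Br74}. The second bound does not charge for
finding the schedule. The difficulty is to attain it when the cores must
themselves discover where the ready nodes are.

\head{Randomized Work Stealing.}
Under randomized work stealing (RWS), each core works depth-first from its own
task queue, and an idle core takes the top task from the queue of a random
core. Karp and Zhang \cite{KZ93} obtained optimal speed-up for backtrack
search, where the dag is a tree, with a scheme of this kind. Ranade \cite{Ra94}
gave an optimal randomized search on the butterfly network. Blumofe and
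Leiserson \cite{BL99} proved that RWS runs a fully strict computation in
expected time $W/p+O(\Ti)$, with $O(p\Ti)$ expected steals and at most $p$
times the sequential space. The analysis was extended to general dags in
\cite{ABP01}.

The number of steals matters because it governs locality. Suppose that each
core has a private cache of size $M$ with blocks of size $B$. A race-free
fork-join computation that incurs $Q$ cache misses sequentially incurs
$Q+O(p\Ti M/B)$ expected cache misses under RWS \cite{BF+96,ABB02}. These
theorems are the usual justification for analyzing an algorithm only through
$W$, $\Ti$ and $Q$. They give probabilistic guarantees even when the algorithm
is deterministic.

\head{Deterministic Schedulers.}
Cole and Ramachandran \cite{CR11} introduced a deterministic work stealing
scheduler, \emph{Priority Work Stealing (PWS)}. It treats the depths of the dag
one at a time, and it steals fewer than $p$ tasks of each depth. Thieves are
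matched to tasks by prefix sums, so each depth costs $\Theta(\log p)$ steps.
They identify this overhead as the remaining gap between their bounds and
optimal ones. The same factor of $\log p$ appears in the deterministic bounds
of \cite{BGM99,PPSV15}. Wu and Kung \cite{WK91} bound the communication in
divide and conquer deterministically, but they use a central pool of tasks.

Even for trees, and with no limit on the number of steals, we know of no
earlier deterministic algorithm with optimal time. The closest is that of
Herley, Pietracaprina and Pucci \cite{HPP02}, which is a factor of
$(\log\log\log p)^2$ from optimal on a Common CRCW PRAM.

\begin{table}[t]
\begin{center}
{\small
\begin{tabular}{|l|l|l|l|}
\hline
{\bf Scheduler} & {\bf Computations} & {\bf Time} & {\bf Guarantee}\\ \hline\hline
RWS \cite{BL99} & fully strict & $W/p+O(\Ti)$ & expected\\ \hline
PWS \cite{CR11} & balanced HBP & $O(W/p+\Ti\log p)$ & worst case\\ \hline
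\cite{PPSV15} & trees & $O(W/p+\Ti\log p)$ & worst case\\ \hline
\cite{HPP02}, CRCW PRAM & trees & $O((W/p+\Ti)(\log\log\log p)^2)$ & worst case\\ \hline\hline
EWS (Theorem \ref{thm:main}) & dags, $W\ge p$ & $W/p+O(\Ti)$ & worst case\\ \hline
Theorem \ref{thm:search}, bounded degree & trees & $O(W/p+\Ti)$ & worst case\\ \hline
\end{tabular}}
\end{center}
\caption{Running times, including scheduling, for out-degree at most two and
unit-time nodes and messages. HBP is the class of hierarchical balanced
parallel computations of \cite{CR11}. RWS, PWS and EWS each make $O(p\Ti)$
steals.}
\label{tab:results}
\end{table}

\head{Our Contributions.}
We show that on synchronous cores randomization is not needed for these bounds
(see Table \ref{tab:results}). We have three results.

1. We present the \emph{Expander Work Stealing (EWS)} scheduler. It runs every
dag with out-degree at most two and $W\ge p$ in worst-case time $W/p+O(\Ti)$.
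It steals $O(p)$ nodes of each depth and sends $O(p\Ti)$ messages in all. The
leading constant 1 requires that a message interrupt its receiver; with polling
the time is $O(W/p+\Ti)$. Nodes may also have varying, bounded durations, as
they do when there are cache misses. As in RWS and PWS, each core works
depth-first and loses tasks only from the top of its queue. Unlike them, EWS
steals ahead of demand, into a distributed pool of $O(p)$ tasks from which idle
cores draw.

2. For race-free fork-join computations, EWS uses $O(p)$ times the sequential
stack space. With a fixed memory layout and ideal caches, and not counting
false sharing, it incurs $Q+O(p\Ti M/B)$ cache misses in the worst case,
without knowing $M$ or $B$. Under the same assumptions, a refined bound removes
the $\log p$ overhead from the running times in \cite{CR11} for scans, matrix
transposition and FFT.

3. For backtrack search we give a second, simpler deterministic algorithm. It
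searches a binary tree with $n$ nodes and height $h$ in time $O(n/p+h)$ on a
synchronous bounded-degree network, and hence, for $n\ge p$, on an EREW PRAM.

\head{Techniques and Related Work.}
PWS has one global counter, the depth currently being stolen. EWS gives each
vertex of an expander its own counter. A vertex may pass tasks to a neighbor
only after most of that neighbor's neighbors have moved on to the next depth.
This rule limits the steals at each depth without any global counting. One
depth may still need about $\log p$ rounds to finish everywhere, but successive
depths overlap, and a potential function shows that the amortized delay per
depth is constant. Idle cores find tasks by rotor-router walks on the same
expander, and this yields the leading constant 1.

The ingredients have precedents. Cole and Vishkin \cite{CV88} used expanders to
schedule a given set of short independent tasks deterministically, and
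\cite{GL+99} analyzes local balancing of a fixed set of tokens. The counters
move as in Awerbuch's synchronizer $\alpha$ \cite{Aw85}. Accepting requests
only where there are few contenders is an idea from self-routing networks
\cite{ALM96,Pi96}. Geometric weights on levels are used for multibutterfly
routing in \cite{Up92,LM92} and for RWS in \cite{ABP01}. Rotor-router walks are
from \cite{PDDK96}, and comparing their cumulative flow with linear diffusion
is a known method (e.g., \cite{BK+15}).

\section{Computation Model}\label{sec:model}

A \emph{computation} is a dag with out-degree at most two and a single source,
the \emph{root}. It has $W$ nodes, and $\Ti$ is the number of nodes on a
longest path. A node is described by $O(1)$ words. An unexecuted node is
\emph{ready} once all its predecessors have been executed. Executing $u$
reveals the nodes that $u$ \emph{enables}, namely those for which $u$ was the
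last predecessor to finish. Any synchronization needed to decide this, such as
a test-and-set at a join, is part of $u$. The scheduler has no other
information. The dag may be built during the execution by an adversary who sees
the state of the scheduler.

Following \cite{ABP01}, we make each node a child of the node that enabled it.
This gives the \emph{enabling tree}, and the \emph{depth} of a node is its
depth in this tree. The root has depth 0, and all depths are less than $\Ti$.
Since $W<2^{\Ti}$, the assumption $W\ge p$ implies that $\log_2 p<\Ti$.

\subsection{Task Queues}

A working core has a \emph{current node} and a \emph{task queue}. In one
\emph{step} it executes its current node. If two nodes are enabled, one becomes
current and the other is placed at the bottom of the queue. If one node is
enabled, it becomes current. If none is, the core takes the bottom node of its
queue as its current node, and if the queue is empty it has \emph{run out of
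work}. The scheduler may remove the top node of a queue. The following standard
fact \cite{BL99,ABP01} holds by induction on these operations.

\begin{observation}\label{obs:queue}
The depths of the nodes on a task queue strictly increase from top to bottom,
and none exceeds the depth of the core's current node.
\end{observation}

\subsection{The Machine}\label{sec:machine}

There are $p$ cores with a common clock. Any core can send a message of $O(1)$
words to any other. We are given a bound $s\ge1$ on the time to execute one
node, including its queue operation, and on the time to send, deliver or handle
one message. A message interrupts its receiver as soon as the receiver finishes
the node it is executing. A core handles one message at a time, and the time it
spends on messages is charged in full.

Subject to the bound $s$, the adversary chooses the duration of each node. We
write $W^*$ for the sum of these durations. With unit-time nodes and messages,
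$s=1$ and $W^*=W$. Running time is measured until the last node has been
executed.

\subsection{Expanders}\label{sec:exp}

We use an undirected $D$-regular multigraph $G$ on $N$ vertices, where $D$ is
an absolute constant. Neighbors are always counted with multiplicity. Let $P$
be the adjacency matrix of $G$ divided by $D$. We require that, in the
Euclidean norm,
\begin{equation}\label{eq:gap}
\|Pv\|\le \|v\|/16\qquad\mbox{whenever the entries of $v$ sum to }0 .
\end{equation}
Such graphs are explicit for every square $N$. The Margulis--Gabber--Galil
graph on $\mathbb Z_m\times\mathbb Z_m$ is 8-regular, and its nontrivial
eigenvalues have absolute value at most $5\sqrt2$ (see \cite{GG81} and
\cite[Section 8]{HLW06}). Its 23rd power satisfies (\ref{eq:gap}), and the
neighbors of a vertex can be computed with $O(1)$ arithmetic operations. By
(\ref{eq:gap}), all entries of $P^t$ are positive once $16^t>N$, so $G$ has
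diameter $O(\log N)$.

For a set $S$ of vertices, let $H(S)$ be the set of vertices that have more
than $D/4$ neighbors in $S$. The next lemma is a standard consequence of
(\ref{eq:gap}).

\begin{lemma}\label{lem:exp}
If $|S|\le N/8$, then (i) $|H(S)|\le |S|/4$, and (ii) at most $|S|/196$
vertices have all their neighbors in $S$.
\end{lemma}
\begin{proof}
Let $v$ be the indicator vector of $S$, with $|S|/N$ subtracted from each
entry. Then $\|v\|^2\le|S|$, so $\|Pv\|^2\le|S|/256$. The entry $(Pv)(y)$ is
the fraction of the neighbors of $y$ that lie in $S$, minus $|S|/N$. It exceeds
$1/8$ if $y\in H(S)$, and it is at least $7/8$ if all neighbors of $y$ lie in
$S$. Both bounds follow.
\end{proof}

\section{Expander Work Stealing Scheduler (EWS)}\label{sec:ews}

In this section we define EWS and establish the following theorem.

\begin{theorem}\label{thm:main}
On the machine of Section \ref{sec:machine}, the deterministic scheduler EWS
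executes every computation with $W\ge p$ within time
\[
W^*/p+O(s\cdot\Ti).
\]
It steals $O(p)$ nodes of each depth, it sends $O(p\Ti)$ messages, and it keeps
$O(1)$ words at each core in addition to the task queue. If the cores must poll
for messages, the time is $O(W^*/p+s\cdot\Ti)$.
\end{theorem}

We bound the steals in Section \ref{sec:steals}. In Section \ref{sec:light} we
show that the pool of stolen nodes is well stocked in all but $O(\Ti)$ rounds.
In Section \ref{sec:idle} we show that idle cores find these nodes quickly, in
an amortized sense. Section \ref{sec:impl} gives the implementation and adds up
the costs.

\subsection{EWS Scheduling}\label{sec:def}

Let $N$ be the least square with $N\ge256p$, and let $G$ be as in Section
\ref{sec:exp}. Each core is the \emph{host} of $O(1)$ vertices of $G$ and
carries out their actions. We say `vertex' for $G$ and `node' for the
computation. Each vertex $x$ has an integer \emph{counter} $c(x)$ and holds
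some \emph{items}.

\begin{definition}\label{def:item}
An \emph{item of level $d$} is one of the following.

(i) A \emph{free node}: a ready node of depth $d$ that is neither current at a
core nor on a task queue.

(ii) A \emph{ticket}: the name of a core whose current node, if any, has depth
at least $d$, and whose queued nodes all have depth greater than $d$.
\end{definition}

The steps of a core preserve the condition in (ii). A core has at most one
ticket, and it has one whenever it has a current node. A core without a ticket
is \emph{idle}. Tickets travel through $G$, while the task queues that they
stand for stay where they are. We count a node as \emph{stolen} if it is free
at some time.

\head{Promotion.}
An item of level $d$ is \emph{promoted} as follows.
\begin{itemize}
\item If it is a free node, the host executes it. The nodes it enables become
free nodes of level $d+1$.
\item If it is the ticket of core $C$, then $C$ first performs one step if its
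current node has depth $d$. Next, if the top node of $C$'s queue has depth
$d+1$, this node is removed and becomes a free node of level $d+1$. The ticket
is replaced by a ticket for $C$ of level $d+1$.
\end{itemize}

\begin{observation}\label{obs:promote}
Promoting an item of level $d$ yields at most two items, and they satisfy
Definition \ref{def:item} for level $d+1$.
\end{observation}
\begin{proof}
Only the new ticket needs checking. If $C$'s current node has depth $d$, then
$C$'s queue is empty, by Observation \ref{obs:queue}. So in every case, after
the possible step, all of $C$'s nodes have depth at least $d+1$. By Observation
\ref{obs:queue}, the only queued node that can have depth exactly $d+1$ is the
top one.
\end{proof}

\head{Tokens.}
Each core also has a \emph{token}, which searches for work when the core is
idle. A token is always at some vertex, and it is either \emph{parked} or
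\emph{moving}. Each vertex has one parking place. Each vertex also has a fixed
cyclic order of its $D$ edges, and a pointer into this order.

\begin{definition}
A vertex is \emph{$d$-open} if at most $D/4$ of its neighbors have a counter
that is at most $d$.
\end{definition}

Initially all counters are 0, and the root is a free node of level 0 at one
vertex. All cores are idle, and their tokens are parked at distinct vertices.
EWS then proceeds in \emph{rounds}, each of which has three phases.

\begin{description}
\item[Release.] Each core that has a ticket but has run out of work deletes its
ticket and becomes idle.

\item[Advance.] All vertices do the following simultaneously, using the
counters as they stand at the start of the phase. Let vertex $x$ have $c(x)=d$
and hold $k\ge0$ items of level $d$. Then $x$ \emph{advances} if
\begin{description}
\item[(A1)] every neighbor of $x$ has a counter that is at least $d$, and
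\item[(A2)] at least $2k$ of the edges of $x$ lead to $d$-open vertices.
\end{description}
To advance, $x$ promotes its $k$ items of level $d$, sends the resulting items
along distinct edges to $d$-open vertices, and sets $c(x)=d+1$.

\item[Search.] All vertices $x$ do the following simultaneously.
\begin{description}
\item[(S1)] If the token of an idle core is parked at $x$, and $x$ has fewer
than $D$ moving tokens, then the parked token becomes moving.
\item[(S2)] If the parking place of $x$ is now empty, and $x$ has both a moving
token and a free node, then one moving token parks at $x$. One free node of $x$
becomes the current node of that token's core, and it is replaced at $x$ by a
ticket for the core, of the same level. We call this an \emph{assignment}.
\item[(S3)] For each remaining moving token in turn, $x$ sends it along the
edge at its pointer, and shifts the pointer to the next edge. We call this a
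\emph{move}. The receiver handles the token in the next round.
\end{description}
\end{description}

Throughout a round, a core that has a current node keeps performing steps
whenever it has no scheduling action to carry out.

A vertex that starts a Search phase with at most $D$ moving tokens sends at
most one along each edge. This gives the first part of the following
observation, by induction. The second part is immediate from (S1) and (S2).

\begin{observation}\label{obs:tokens}
Between rounds each vertex has at most $D$ moving tokens. Every moving token
belongs to an idle core.
\end{observation}

In the analysis we fix any finite initial sequence of rounds, all of which
start before the computation ends. Our bounds do not depend on this choice, so
they also prove that the computation ends.

\subsection{Steals under EWS}\label{sec:steals}

We regard a ticket created by an assignment as the same item as the free node
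that it replaces.

\begin{lemma}\label{lem:cap}
The following hold between phases.

(i) The counters of adjacent vertices differ by at most 1.

(ii) Every item held by a vertex $y$ has level $c(y)$ or $c(y)+1$.

(iii) Over the whole execution, each vertex receives at most $D/4$ items of
each level.
\end{lemma}
\begin{proof}
Part (i) is immediate from (A1).

(ii) Suppose that $x$ advances from $d$ and sends an item of level $d+1$ to
$y$. By (A1) and (i), $c(y)\in\{d,d+1\}$ at the start of the phase. If
$c(y)=d+1$, then $y$ fails (A1), because $c(x)=d$. Hence $c(y)\in\{d,d+1\}$ at
the end of the phase too. The items already at a vertex also continue to
satisfy (ii), since a vertex that advances from $d$ gives up all its items of
level $d$.

(iii) The root is the only item of level 0. For $d\ge 0$, consider the first
phase in which $y$ receives an item of level $d+1$. At its start $y$ is
$d$-open, so at most $D/4$ edges of $y$ lead to vertices with counter at most
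$d$. Counters never decrease, so every item of level $d+1$ that $y$ ever
receives comes along one of these edges. A vertex advances from $d$ only once,
and it then sends at most one item along each edge.
\end{proof}

\begin{corollary}\label{cor:steals}
There are at most $DN/4$ items of each level, and at most $DN/2$ items exist
between phases. In particular, at most $DN/4$ nodes of each depth are stolen,
and the total number of stolen nodes is at most $F=DN\Ti/4=O(p\Ti)$.
\end{corollary}

\subsection{Progress on the Critical Path}\label{sec:light}

A round is \emph{light} if at most $N/64$ vertices hold items at the start of
its Advance phase. Otherwise it is \emph{heavy}.

\begin{lemma}\label{lem:light}
There are $O(\Ti)$ light rounds, and each vertex advances $O(\Ti)$ times.
\end{lemma}
\begin{proof}
Let $\lambda=4D$. Give vertex $x$ the weight $w(x)=\lambda^{-c(x)}$, and let
$\Psi=\sum_x w(x)$. Initially $\Psi=N$, and $\Psi$ never increases.

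We show that a light round reduces $\Psi$ by a constant factor. All quantities
below refer to the start of its Advance phase. Let $U_d=\{y: c(y)\le d\}$, so
that $H(U_d)$ is the set of vertices that are not $d$-open. A vertex $x$ that
does not advance falls under at least one of three cases.

\emph{Case 1: $x$ fails (A1).} Then $x$ has a neighbor $y$ with
$w(x)=w(y)/\lambda$. Each $y$ has at most $D$ neighbors, so the total weight of
these vertices $x$ is at most $D\Psi/\lambda=\Psi/4$.

\emph{Case 2: $x$ fails (A2), and $|U_d|\le N/8$ for $d=c(x)$.} By Lemma
\ref{lem:cap}(iii) we have $2k\le D/2$. So more than $D/2$ neighbors of $x$ lie
in $H(U_d)$, and hence $x\in H(H(U_d))$. Two applications of Lemma
\ref{lem:exp}(i) give $|H(H(U_d))|\le|U_d|/16$. The total weight of these
vertices is therefore at most
\[
\sum_{d\ge0}\lambda^{-d}\,\frac{|U_d|}{16}
=\frac1{16}\sum_y\sum_{d\ge c(y)}\lambda^{-d}\le\frac{\Psi}{8}.
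\]

\emph{Case 3: $x$ fails (A2), and $|U_d|>N/8$ for $d=c(x)$.} Every vertex in
$U_d$ has weight at least $w(x)$, so $w(x)\le8\Psi/N$. Since (A2) fails,
$k\ge1$, and $x$ holds an item. The round is light, so there are at most $N/64$
such vertices. Their total weight is at most $\Psi/8$.

Thus the vertices that advance have total weight at least $\Psi/2$. Their
weights are divided by $\lambda\ge 2$, so the new value of $\Psi$ is at most
$3\Psi/4$.

At the start of any round, some node is ready or is being executed. This node
is free, or it belongs to a core that has a ticket. Either way there is an item
whose level is at most the depth of the node. By Lemma \ref{lem:cap}(ii), some
counter is less than $\Ti$, and so $\Psi>\lambda^{-\Ti}$. Hence there are at
most $1+\log_{4/3}(N\lambda^{\Ti})=O(\Ti+\log p)$ light rounds. Also, by Lemma
\ref{lem:cap}(i), no counter ever exceeds $\Ti$ plus the diameter of $G$, which
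is again $O(\Ti+\log p)$. The lemma follows because $\log_2p<\Ti$.
\end{proof}

\subsection{Idle Time}\label{sec:idle}

A single search for work can be long, since the adversary influences where the
free nodes lie and when each core runs out of work. We bound the total length
of the searches. The main point is that a token resumes its walk at the vertex
where it stopped, and that only $O(1)$ tokens are ever at one vertex. So the
flow of tokens is almost conserved at every vertex, over any period of time.

\begin{lemma}\label{lem:cover}
In any sequence of consecutive rounds that contains at least $64DN$ moves, all
but at most $N/256$ vertices send a token.
\end{lemma}
\begin{proof}
Let $u(x)$ and $r(x)$ be the numbers of tokens sent by $x$ and sent to $x$ in
these rounds. By Observation \ref{obs:tokens}, $x$ has between 0 and $D+1$
tokens at the start and at the end. Hence $|u(x)-r(x)|\le D+1$. A vertex $y$
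uses its edges in cyclic order, so the number of tokens that it sends along any
one edge is within 1 of $u(y)/D$. Hence $|r(x)-(Pu)(x)|\le D$. It follows that
every entry of $u-Pu$ has absolute value at most $3D$.

Let $\bar u\ge64D$ be the mean of the entries of $u$, and let $v$ be $u$ with
$\bar u$ subtracted from each entry. Then $v-Pv=u-Pu$, and (\ref{eq:gap}) gives
\[
\tfrac{15}{16}\,\|v\|\le\|v-Pv\|\le3D\sqrt N .
\]
So $\|v\|^2\le16D^2N$. Each vertex with $u(x)=0$ contributes
$\bar u^2\ge4096D^2$ to $\|v\|^2$, so there are at most $N/256$ such vertices.
\end{proof}

\begin{lemma}\label{lem:moves}
The total number of moves is $O(p\Ti)$.
\end{lemma}
\begin{proof}
Divide the rounds into consecutive \emph{windows}, closing a window at the end
of the first round by which it contains $64DN$ moves. The last window may be
incomplete. A round has at most $p$ moves, so a window has at most
$64DN+p=O(p)$ moves. It suffices to show that there are $O(\Ti)$ windows. By
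Lemma \ref{lem:light}, only $O(\Ti)$ windows begin with a light round.

Consider a complete window that begins with a heavy round, and look at the
start of its first Advance phase. More than $N/64$ vertices hold items. At most
$p$ vertices hold a ticket, at most $p$ have a parked token, and $2p\le N/128$.
So at least $N/128$ vertices hold a free node and have an empty parking place.
By Lemma \ref{lem:cover}, at least $N/256$ of them send a token during the
window.

Let $x$ be one of these vertices, and consider the first Search phase of the
window in which $x$ has a moving token. The parking place of $x$ is still
empty. If $x$ holds a free node, then (S2) makes an assignment. If it does not,
then the free node that it held earlier has been promoted. In either case, some
node held by $x$ ceases to be free during the window.

A free node stays at one vertex, and a node ceases to be free at most once. By
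Corollary \ref{cor:steals}, the number of complete windows that begin with a
heavy round is at most $F/(N/256)=64D\Ti$.
\end{proof}

\begin{corollary}\label{cor:idle}
There are $O(p\Ti)$ pairs $(C,t)$ such that core $C$ is idle at the start of
the Search phase of round $t$.
\end{corollary}
\begin{proof}
In that phase $C$ receives an assignment, or its token makes a move, or its
token stays parked at a vertex that has $D$ moving tokens. In the last case the
vertex sends all $D$ tokens, and $C$ is the only core whose token is parked
there. So the number of pairs is at most the number of assignments, which is at
most $F$, plus twice the number of moves.
\end{proof}

\subsection{Distributed Implementation and Scheduling Costs}\label{sec:impl}

For a vertex $y$, let $o(y)$ be the largest integer $d$ for which $y$ is
$d$-open; then $y$ is $d$-open exactly when $d\le o(y)$. Each vertex stores the
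counters and the $o$-values of its neighbors, which are initially $0$ and $-1$.
When a vertex advances it informs its neighbors, and each of them sends its new
$o$-value to its own neighbors. So (A1) and (A2) can be tested locally. After
the first round, a vertex needs to repeat the test only if it has advanced or
has received a message.

To promote a ticket, a vertex exchanges $O(1)$ messages with the ticket's core,
and tells it which vertex receives the new ticket. An assignment is one
message, from which the core also learns where its token is parked. A release
is two messages, one to the vertex that holds the ticket and one to the vertex
where the token is parked.

A vertex holds at most $D/2$ items and $D+1$ tokens. It communicates only with
its neighbors and with the cores whose tickets or tokens it holds. A core hosts
$O(1)$ vertices and has one token and at most one ticket. Hence in one round
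each core sends and receives $O(1)$ messages, and it executes $O(1)$ nodes on
behalf of the scheduler. We divide a round into a constant number of
\emph{slots}, each of a fixed length $\Theta(s)$. A slot is long enough for a
core to finish the node in progress, to handle the messages of the previous
slot, and to have its replies delivered. Let $\rho=\Theta(s)$ be the length of
a round.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bound on steals is Corollary \ref{cor:steals}, and the bound on the state
at each core follows from the description above.

There are $O(p\Ti)$ advances, by Lemma \ref{lem:light}, and $O(p\Ti)$ moves, by
Lemma \ref{lem:moves}. There are at most $F$ assignments, at most $F$ releases,
and at most $F+p$ occasions on which a parked token becomes moving. Each of
these actions causes $O(1)$ messages and tests, which involve $O(1)$ cores in
$O(1)$ rounds. This gives the bound on messages.

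Suppose that there are $R$ rounds. Call a pair $(C,t)$ \emph{clean} if core $C$
spends all of round $t$ executing nodes. There are at most $W^*/\rho$ clean
pairs. If $(C,t)$ is not clean, then one of the following holds.
\begin{itemize}
\item $C$ performs a test or takes part in a scheduling action in round $t$.
There are $O(p\Ti)$ such pairs, as shown above.
\item $C$ runs out of work during round $t$. This happens at most once for each
assignment.
\item $C$ has no current node at the start of round $t$. Then $C$ is idle at
the start of the Search phase, and Corollary \ref{cor:idle} applies.
\end{itemize}
Hence $pR\le W^*/\rho+O(p\Ti)$, and the running time is at most
$\rho R\le W^*/p+O(s\Ti)$. The $O(\log p)$ operations needed at the outset to
compute $N$ and the edges of $G$ fit within this bound.

Without interrupts, we give each vertex a mailbox for each edge, for each item
that it can hold, and for its parking place. We give each core a mailbox for
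the vertex that promotes its ticket or makes its assignment. Each mailbox has
one reader, and at most one writer in any slot. Every core reads its $O(1)$
mailboxes once per slot. If the slots are lengthened by a constant factor, then
in a pair $(C,t)$ of none of the three kinds above, $C$ spends at least half of
the round executing nodes. The time is then at most $2W^*/p+O(s\Ti)$.
\end{proof}

\section{Fork-Join Computations under EWS}\label{sec:fj}

A \emph{branch} is a nonempty sequence of ordinary nodes and parallel
constructs. A \emph{parallel construct} consists of a fork node, a left and a
right branch, and a join node. A \emph{fork-join computation} is a branch. A
node is \emph{inside} a fork $f$ if it lies in one of the two branches of $f$,
at any depth of nesting. The \emph{sequential order} executes each left branch
before the corresponding right branch. Accordingly, a core that executes a fork
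as its current node places the first node of the right branch on its queue.

In this section the computation is \emph{race-free}: if two nodes access the
same location and one of them writes it, then they are ordered in the dag. Thus
the dag is the same in every execution. The queue entry for a fork is stored
with the variables of that fork.

\begin{observation}\label{obs:left}
While the first node of the right branch of $f$ is on the queue of core $C$,
the current node of $C$ lies in the left branch of $f$.
\end{observation}
\begin{proof}
The scheduler removes only the top node of a queue, so none of the nodes that
$C$ queued later has been stolen. Hence $C$ is executing the left branch in
sequential order. The last node of that branch enables nothing, and $C$ then
takes the right branch off its queue.
\end{proof}

\subsection{Space}

Suppose that procedure calls nest properly with the branches, and that each
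call holds a frame from its first node to its last. Let $S_1$ be the largest
total size of the live frames in the sequential execution. We use the
busy-leaves argument of \cite{BL99}.

\begin{lemma}\label{lem:space}
When a race-free fork-join computation is scheduled by EWS, the live frames
always have total size $O(pS_1)$.
\end{lemma}
\begin{proof}
A call that has begun and has not ended contains a node that is ready or is
being executed. If this node is on a queue, then the call contains the whole
construct that forked it. By Observation \ref{obs:left}, the call then contains
a current node. So every live frame belongs to a call that contains a current
node or a free node, possibly one that a host is executing. There are $O(p)$
such nodes at any time, by Corollary \ref{cor:steals}. The calls that contain
any one node are live together in the sequential execution, so their frames
have total size at most $S_1$.
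\end{proof}

\subsection{Cache Misses under EWS}\label{sec:cache}

We now assume that each core has a private cache of size $M$, with blocks of
size $B$ and optimal replacement, and that messages interrupt their receivers.
Each node performs $O(1)$ operations and memory accesses. We assume a
\emph{fixed layout}: a node accesses the same addresses in every execution. (See
\cite{CR17} for the issues raised by dynamically allocated stacks.) We do not
count misses caused by false sharing, which \cite{CR11} calls block misses. Let
$Q$ be the number of cache misses in the sequential execution.

For a node $v$, let $\varphi(v)$ be the number of distinct blocks accessed in
the sequential order from $v$ to the end of the innermost branch that contains
$v$. Call a fork \emph{broken} if some node inside it is stolen.

\begin{lemma}\label{lem:broken}
At most $DN/4$ forks of each depth are broken.
\end{lemma}
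\begin{proof}
Let $f$ be a broken fork of depth $d$, and let $v$ be a stolen node inside $f$.
As a free node, $v$ has level at least $d+1$. Tracing promotions backwards from
$v$, we reach an item $e$ of level $d+1$. Consider the nodes that $e$ stands
for when it is created: a single free node, or the current and queued nodes of
a core. One of them, $u$ say, is $v$ or is an ancestor of $v$ in the enabling
tree, and $u$ has depth at least $d+1$.

The path from the root to $v$ in the enabling tree passes through $f$, and its
later nodes are all inside $f$. So $u$ is inside $f$. Define the \emph{leader}
of $e$ to be its free node or its core's current node, at the time $e$ is
created. If $u$ is not the leader, then $u$ is queued, and it begins the right
branch of a fork that is $f$ or is inside $f$. By Observation \ref{obs:left},
the leader lies in the left branch of that fork. In either case the leader of
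$e$ is inside $f$.

A node is inside at most one fork of depth $d$, because all the forks that
enclose it are its ancestors in the enabling tree. So distinct broken forks of
depth $d$ yield distinct items of level $d+1$, and Corollary \ref{cor:steals}
completes the proof.
\end{proof}

\begin{theorem}\label{thm:cache}
Let a race-free fork-join computation with $W\ge p$ be scheduled by EWS, under
the assumptions of this subsection. There is a set $X$ of nodes, containing
$O(p)$ nodes of each depth, such that the number of cache misses is at most
\[
Q+4\sum_{v\in X}\min\{M/B,\ \varphi(v)\}+O(p\Ti).
\]
In particular, it is at most $Q+O(p\Ti M/B)$.
\end{theorem}
\begin{proof}
Let $X$ consist of the stolen nodes and the broken forks. By Corollary
\ref{cor:steals} and Lemma \ref{lem:broken}, $X$ has $O(p)$ nodes of each
depth. As in \cite{BF+96,ABB02}, we cut the sequential order into
\emph{fragments}. We cut before each stolen node. For each broken fork, we also
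cut before its two branches and before its join.

We claim that each fragment is executed consecutively by one core, apart from
interruptions by the scheduler. If a fork is not broken, then it is executed as
a current node and nothing inside it is stolen. So one core executes its whole
construct, including the join, in sequential order. Now let $u,u'$ be
consecutive nodes of a fragment. If $u'$ begins a branch of a fork or is the
join of a fork, then this fork is not broken, and the preceding remark applies.
Otherwise $u'$ is the only successor of $u$, and $u$ is its only predecessor.
Since $u'$ is not stolen, $u$ was executed as a current node, and $u'$ became
the current node of the same core. This proves the claim.

Let a fragment begin at $v$. Every fork that encloses $v$ is broken, so the
fragment does not extend beyond the innermost branch that contains $v$. Hence
it accesses at most $\varphi(v)$ blocks. Further, every node outside the
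fragment that precedes one of its nodes in the dag also precedes $v$. As the
computation is race-free, no other core writes a location used by the fragment
while the fragment runs.

During the fragment the core can follow the replacement decisions of the
sequential execution. Its only additional misses are first accesses to blocks
that the sequential cache held on reaching $v$, and there are at most
$\min\{M/B,\varphi(v)\}$ of them. The three cuts made for a broken fork $f$ are
at nodes $v$ with $\varphi(v)\le\varphi(f)$. So each node of $X$ is charged for
at most four fragments. Finally, there are $O(p\Ti)$ interruptions by the
scheduler. Each touches $O(1)$ blocks, so it causes $O(1)$ misses, including
those that restore the cache.
\end{proof}

\subsection{Analysis of Algorithms under EWS}

Let a cache miss or a message take at most $b\ge 1$ time. Then $s=O(b)$, and
$W^*$ is at most $O(W)$ plus $b$ times the number of cache misses. By Theorems
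\ref{thm:main} and \ref{thm:cache}, every computation covered by Theorem
\ref{thm:cache} runs in worst-case time $O((W+bQ)/p+b\,(M/B)\,\Ti)$.

For balanced computations the factor $M/B$ disappears. We use the following
case of the \emph{balanced parallel (BP)} computations of \cite{CR11}. There is
one binary tree of forks, followed by the matching tree of joins. Each task at
depth $i$ in the fork tree accesses $\Theta(n/2^i)$ words, and a task that
accesses $r$ words touches $O(r/B+\sqrt r)$ blocks. Scans and matrix
transposition are of this form. We also consider the six-step FFT
\cite{FLPR99}, with preallocated scratch space, and for simplicity with $n$ of
the form $2^{2^k}$.

\begin{corollary}\label{cor:algs}
Suppose that $M\ge B^2$ and $n\ge Mp$. Under the assumptions of Section
\ref{sec:cache}, EWS achieves the following worst-case running times.

(i) A BP computation as above: $O\big(\frac1p(n+b\,\frac nB)+b\log n\big)$.

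(ii) FFT: $O\big(\frac1p(n\log n+b\,\frac nB\log_Mn)+b\log n\log\log n\big)$.
\end{corollary}
\begin{proof}
(i) Here $W=O(n)$, $Q=O(n/B)$ and $\Ti=O(\log n)$. We bound the sum in Theorem
\ref{thm:cache}. There are $O(n/M)$ forks whose tasks access $M$ or more words,
and they contribute $O(n/B)$. For the other forks in $X$, there are $O(p)$ at
each depth and the sizes of their tasks decrease geometrically. They contribute
$O(p(M/B+\sqrt M))=O(pM/B)=O(n/B)$. The leaves and joins in $X$ contribute
$O(1)$ each.

(ii) Here $W=O(n\log n)$, $Q=O(\frac nB\log_Mn)$ and
$\Ti=O(\log n\log\log n)$. A subproblem of size $m$ is a sequence of $O(1)$
stages. Each stage is a complete fork-join tree whose tasks halve in size and
touch blocks as in (i). In two of the stages the leaves are subproblems of size
$\sqrt m$. Parallel subproblems have identical dags, so their corresponding
stages occupy the same depths. The stages of size $m$ therefore form
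$O(\log n/\log m)$ groups, each consisting of $n/m$ parallel copies.

As in (i), a group with $m\ge M$ contributes $O(n/B)$, and there are
$O(\log_Mn)$ such groups. A group with $m<M$ contributes $O(p(m/B+\sqrt m))$.
Summing over the sizes $m=n^{1/2^i}<M$ gives
$O(p(M/B)\log_Mn)=O(\frac nB\log_Mn)$. The terms that are $O(1)$ per node of
$X$ again total $O(p\Ti)$.
\end{proof}

Both bounds have the form $O((W+bQ)/p+b\,\Ti)$. The corresponding bound for
PWS, also with block misses not counted, is $O((W+bQ)/p+b\,\Ti\log p)$
\cite{CR11}.

\section{Backtrack Search on a Bounded-Degree Network}\label{sec:search}

EWS lets a vertex communicate with any core. When the computation is a tree,
and we do not ask for few steals or for the leading constant 1, the edges of
$G$ are enough. In \emph{backtrack search} we must execute all $n$ nodes of an
unknown binary tree of height $h$. Executing a node takes $O(1)$ time and
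reveals its children.

\begin{theorem}\label{thm:search}
Let $p$ synchronous processors, each with only a local memory, be connected by
a $D$-regular graph $G$ that satisfies (\ref{eq:gap}), where $D$ is a constant.
Backtrack search can be performed deterministically in time $O(n/p+h)$, with at
most $2(h+1)$ nodes queued at each processor. This holds even if the tree is
chosen adaptively.
\end{theorem}
\begin{proof}
Each processor $x$ keeps a queue of ready nodes in order of depth, with the
shallowest at the top. Let $\delta(x)$ be the depth of the top node, or
$\infty$ if the queue is empty. Initially one processor holds the root. Each
round takes $O(1)$ time and has two parts.
\begin{enumerate}
\item Each $x$ with $\delta(x)<\infty$ makes an offer to one neighbor $y$ with
$\delta(y)\ge\delta(x)+2$, if it has such a neighbor. Each $y$ that receives
offers accepts one with the least $\delta(x)$. If the offer of $x$ is accepted,
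then $x$ removes its top node and sends it to $y$. Then $y$ executes this node
and places the children at the top of its own queue.
\item Each processor whose queue is nonempty removes its bottom node, executes
it, and places the children at the bottom of its queue.
\end{enumerate}
The children added in part 1 are shallower than all the other nodes on the
queue, and those added in part 2 are deeper. So each queue stays in order, and
it has at most two nodes of each depth.

If more than $p/8$ queues are nonempty at the start of a round, then more than
$p/8$ nodes are executed in that round. There are at most $8n/p$ such rounds.

For the other rounds, give a node of depth $d$ the weight $4^{-d}$. Let $\Phi$
be the total weight of the queued nodes, and let $\Psi=\sum_x4^{-\delta(x)}$ be
the total weight of the top nodes. Then $\Phi\le\frac83\Psi$. Executing a node
reduces $\Phi$ by at least half the weight of that node.

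Let $S_d=\{y:\delta(y)\le d\}$, so that $|S_d|\le p/8$ for every integer $d$.
If $\delta(x)=d$ and $x$ makes no offer, then all neighbors of $x$ lie in
$S_{d+1}$. By Lemma \ref{lem:exp}(ii), the top nodes that are not offered have
total weight at most
\[
\sum_{d\ge0}4^{-d}\,\frac{|S_{d+1}|}{196}
\le\frac1{196}\sum_y\sum_{d\ge\delta(y)-1}4^{-d}
=\frac{16}{3\cdot196}\,\Psi<\frac\Psi2 .
\]
Each processor accepts the heaviest of at most $D$ offers. So the nodes
executed in part 1 have total weight at least $\Psi/(2D)$, and $\Phi$ falls by
at least $\Psi/(4D)\ge3\Phi/(32D)$. Now $\Phi$ starts at 1, it never increases,
and it is at least $4^{-h}$ until the search ends. Hence there are $O(h+1)$
rounds of this kind.
\end{proof}

\begin{corollary}\label{cor:pram}
(i) For $n\ge p$, backtrack search can be performed deterministically in time
$O(n/p+h)$ on a $p$-processor EREW PRAM.

(ii) A computation in the binary-forking model of \cite{BFGS20}, with work
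$W\ge p$ and span $\Ti$, can be simulated without randomization in time
$O(W/p+\Ti)$ on a $p$-processor Arbitrary CRCW PRAM, with memory allocation
taken as a primitive as in that model.
\end{corollary}
\begin{proof}
(i) Use the largest square number of processors that is at most $p$, with one
memory cell for each direction of each edge of $G$. To detect termination, test
whether all queues are empty once every $\lceil\log_2 p\rceil$ rounds. The
set-up and each test take $O(\log p)$ time, and $\log p=O(h)$.

(ii) Such a computation is a binary tree of instructions, each of which carries
$O(1)$ registers and may read, write or test-and-set a shared location. We run
the algorithm of (i) on this tree. The instructions that are executed together
are performed in $O(1)$ time: first the reads, then the writes, and then the
test-and-sets, with a concurrent write choosing the winner at each location.
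\end{proof}

Part (i) removes the factor $(\log\log\log p)^2$ from the bound in
\cite{HPP02}, on a weaker machine. The bound in part (ii) was known to hold
with high probability, by RWS (see \cite[Theorem 2.1]{BFGS20}).

\section{Discussion}

\subsection{Constants and Synchrony}

We have made no attempt to optimize constants. Ramanujan graphs \cite{LPS88}
satisfy (\ref{eq:gap}) with $D$ slightly above 1000, but the constant that
multiplies $\Ti$ would still be very large. We do not propose EWS in this form
as a practical replacement for RWS.

EWS relies on every core responding within a known time. A core that is
suspended by the operating system holds back the counters of its vertices, and
eventually all the counters. RWS tolerates such suspensions \cite{ABP01}. We do
not know whether a deterministic scheduler can do so with optimal bounds.

\subsection{Block Misses}

The mailboxes of EWS can be placed in separate blocks, so the scheduler itself
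need not cause false sharing. We have not analyzed the block misses incurred by
the computation. The bounds on block misses in \cite{CR11} start from the fact
that PWS steals $O(p)$ tasks of each depth, and EWS shares this property.
However, a node that waits for a contended block can take much longer than $b$.
Carrying those bounds over would require a treatment of such nodes that does
not simply increase $s$.

\section{Conclusion}

On synchronous cores, and for dags with out-degree at most two and at least $p$
nodes, the time bound $W/p+O(\Ti)$ and the bound of $O(p\Ti)$ steals can be
achieved deterministically and in the worst case. The $\log p$ overhead of PWS
comes from finishing each depth everywhere before starting the next, and local
counters on an expander avoid this. It remains open whether the same ideas give
optimal deterministic bounds for best-first branch-and-bound, the other problem
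for which \cite{KZ93} gives a randomized solution.

\end{document}
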